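\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{discussion}{Discussion}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{From Coin Flips to Max-Information:\\
A Short Proof of the Linear Bound for Differentially Private Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate max-information turns the privacy of a learning algorithm into
guarantees on its generalization. Lampert, Cairney-Leeming and Zakerinia
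recently bounded this quantity, with explicit constants, for every
$(\epsilon,\delta)$-differentially private algorithm on i.i.d.\ data.
We give a short proof of their theorem. First, we show that a form of
Hoeffding's lemma holds for all real random variables, bounded or not, by
reducing it to the case of a coin flip. We then apply it to one data point at a
time and conclude by H\"older's inequality. No likelihood ratio is clipped, and
the moment bound carries no error term. The result is also slightly stronger:
the original bound has an additive term of at least $n\delta/(\beta-n\delta)$,
whereas ours is logarithmic in this ratio and vanishes for $\beta\ge2n\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A model that depends only weakly on its training set should behave on that set
much as it does on fresh data. \emph{Approximate max-information}
\citep{dwork2015} makes this precise: it limits how much more likely any event
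becomes when model and data are drawn together rather than independently.
Bounds on it yield valid $p$-values after data-dependent selection
\citep{rogers2016}, PAC-Bayes guarantees with learned priors
\citep{dziugaite2018}, and reductions from privacy to replicability
\citep{bun2023}.

\emph{Differential privacy} (DP) is a main source of such bounds.
\citet{dwork2015} treated pure $\epsilon$-DP, and \citet{rogers2016} obtained
asymptotic guarantees for $(\epsilon,\delta)$-DP.
\citet[Theorem~1]{lampert2026} then proved an explicit bound in the entire
parameter range where a finite one exists. Theirs is the only proof of that
result known to us. The more recent bounds of \citet{feldman2026} concern mutual
information and depend on the entropy of a data point or the size of the output.

The difficulty lies in the step from pure to approximate privacy. Under pure
DP, the log-likelihood ratio contributed by a data point is confined to an
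interval of length $\epsilon$, so Hoeffding's lemma applies. For $\delta>0$ it
need not be bounded at all. \citet{lampert2026} therefore clip it, measure how
far the clipped variable still is from the pure case, and follow this error
through a perturbed Hoeffding lemma, a composition step and a tail estimate.

In this work we avoid that error altogether.
\textbf{In Section~\ref{sec:general}, we recover the theorem of
\citet{lampert2026} at full strength and reduce its last term.}
The proof rests on one new inequality.
\textbf{In Section~\ref{sec:hoeffding}, we give a form of Hoeffding's lemma that
keeps the constant $1/8$ and assumes nothing about the random variable.}
It provides a moment bound that is valid for every algorithm, private or not,
once outcomes are suitably weighted. Privacy is needed only to show that the
weights have mean at least $1-n\delta$.

\section{Background}\label{sec:background}
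Let $\A:\X^n\to\Y$ be a stochastic algorithm, that is, a Markov kernel between
measurable spaces. Its input is $S=(X_1,\dots,X_n)\sim\mu^n$ and its output is
$Y=\A(S)$. All logarithms are natural.

\paragraph{Differential Privacy.}
The algorithm is $(\epsilon,\delta)$-DP \citep{dwork2006} if
\begin{equation}\label{eq:dp}
  \Prob\{\A(s)\in O\}\le e^\epsilon\,\Prob\{\A(s')\in O\}+\delta
\end{equation}
whenever $O\subseteq\Y$ is measurable and $s,s'\in\X^n$ differ in at most one
entry.

\paragraph{Approximate Max-Information.}
Write $P$ for the law of $(S,Y)$ and $Q$ for the product of its marginals. For
$\beta\in[0,1)$, one defines
\begin{equation}\label{eq:def}
  I^\beta_\infty(\A(S),S):=\log\sup_{E:\,P(E)>\beta}\frac{P(E)-\beta}{Q(E)} .
\end{equation}
Thus $I^\beta_\infty(\A(S),S)\le\kappa$ means that
$P(E)\le e^\kappa Q(E)+\beta$ for all events $E$.

For $\delta=0$, \citet{dwork2015} proved the bounds $n\epsilon$ and
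$\frac12n\epsilon^2+\epsilon\sqrt{\frac n2\log\frac2\beta}$.
For $0<\delta<\epsilon\le\frac12$, \citet{rogers2016} proved the bound
$O(n\epsilon^2+n\sqrt{\delta/\epsilon})$ at
$\beta=e^{-n\epsilon^2}+O(n\sqrt{\delta/\epsilon})$.
\citet[Theorem~1]{lampert2026} showed that no finite bound exists for
$\beta<n\delta$, that $n\epsilon$ is a bound for $\beta\ge n\delta$, and that for
$\beta_0:=\beta-n\delta>0$,
\begin{equation}\label{eq:old}
  I^\beta_\infty(\A(S),S)\le\frac18n\epsilon^2
  +\epsilon\sqrt{\frac n2\log\frac1{\beta_0}}+\frac{n\delta}{\beta_0}\,c,
  \qquad c=e^{2\epsilon}+\epsilon-1+e^{\sqrt{32\log(1/\beta_0)/n}} .
\end{equation}

\paragraph{Hoeffding's Lemma.}
We use the lemma of \citet{hoeffding1963} only for a coin flip. If
$B\in\{0,1\}$ has mean $m$, then
\begin{equation}\label{eq:coin}
  \E e^{tB}\le e^{tm+t^2/8}\qquad\text{for all }t\in\mathbb R .
\end{equation}
Indeed, the second derivative of $t\mapsto\log\E e^{tB}$ is the variance of a
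Bernoulli variable, and so at most $\frac14$.

\section{From Approximate Privacy to Max-Information}\label{sec:general}
Our main result is the following. All proofs are given in
Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $\epsilon\ge0$ and $\delta\in[0,1]$, and let $\A$ be $(\epsilon,\delta)$-DP.

1) For $\beta\in[n\delta,1)$ and $\beta_0:=\beta-n\delta$,
\begin{equation}\label{eq:main}
  I^\beta_\infty(\A(S),S)\le\min\Bigl\{n\epsilon,\ \
  \frac18n\epsilon^2+\epsilon\sqrt{\frac n2\log\frac1{\beta_0}}
  +\log\max\Bigl\{1,\frac{n\delta}{\beta_0}\Bigr\}\Bigr\},
\end{equation}
where the second entry of the minimum is omitted if $\beta_0=0$.

2) For $0<\beta<\min\{1,n\delta\}$, suitable choices of $\A$ and $\mu$ make
$I^\beta_\infty(\A(S),S)$ arbitrarily large while $n,\epsilon,\delta,\beta$ stay
fixed.
\end{theorem}

\begin{discussion}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{lampert2026}, because
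$c\ge1$ in \eqref{eq:old} and $\log\max\{1,u\}\le u$ for $u\ge0$.
For $\beta\ge2n\delta$, the only effect of $\delta$ on \eqref{eq:main} is to
replace $\beta$ by $\beta-n\delta$. Close to the threshold the difference is
larger: at $\beta=1.001\,n\delta$, the last term of \eqref{eq:old} is at least
$1000$, while that of \eqref{eq:main} is below $7$.

We keep the factorization of the likelihood ratio into posterior-to-prior
ratios from \citet{rogers2016}. From \citet{lampert2026} we keep the plan of
giving up mass $\delta$ per data point, the comparison of each data point with
an independent copy, and the example behind statement~2). What changes is how
the mass is given up. They cap each ratio $w(x)$ at $e^\epsilon$. We replace it
by the average of $\min\{w(x),e^\epsilon w(x')\}$ over a fresh data point $x'$,
which amounts to multiplying it by a weight in $[0,1]$.

Our moment bound in terms of these weights has exactly the right-hand side that
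pure DP would give. This removes the two clipping steps of the earlier proof and
the verification of its two excess conditions. It also removes the variance
estimate, the control of the excess under exponential tilting, the separate
estimate of the mean, and the argument that eliminates the accumulated random
error. The next theorem takes the place of all of these.
\end{discussion}

\section{Hoeffding's Lemma for Arbitrary Random Variables}\label{sec:hoeffding}
For $\epsilon>0$, consider the \emph{tent function}
\begin{equation*}
  \tau(v):=\min\{v,\,2\epsilon-v\},
\end{equation*}
which follows the identity up to $\epsilon$ and then turns back. A subscript on
$\E$ names the variable that is averaged while the others are held fixed.

\begin{theorem}\label{thm:tent}
Let $Z,Z'$ be i.i.d.\ real random variables and let $0<q\le r$. Then
\begin{equation}\label{eq:tent}
  \E_Z\Bigl[\bigl(\E_{Z'}\,e^{q\tau(Z-Z')}\bigr)^{r/q}\Bigr]
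  \le e^{r(q+r)\epsilon^2/8}.
\end{equation}
The same holds with $\E_Z$ and $\E_{Z'}$ exchanged.
\end{theorem}

\begin{discussion}
If $Z$ stays in an interval of length $\epsilon$, then $\tau(Z-Z')=Z-Z'$ and
\eqref{eq:tent} reads
\begin{equation*}
  \tfrac1r\log\E e^{rZ}+\tfrac1q\log\E e^{-qZ}\le\tfrac18(q+r)\epsilon^2 .
\end{equation*}
This is a sum of two instances of Hoeffding's lemma in which the means cancel.
It is the familiar source of the constant $\epsilon^2/8$ for bounded-range
mechanisms \citep{durfee2019,cesar2021,rogers2021}.
Theorem~\ref{thm:tent} shows that the range assumption can be dropped if
differences above $\epsilon$ are folded back.

The proof rounds $Z$ to a randomly shifted grid, a standard device, and uses the
parity of the grid point as the coin. A related identity, which expresses a
folded distance through a sliding interval, is used by \citet{lampert2026} to
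estimate a variance.
\end{discussion}

\section{Conclusion}
We derived the explicit max-information bound for $(\epsilon,\delta)$-DP from
Hoeffding's lemma for a coin flip and the inequalities of Jensen and H\"older.
The resulting bound can replace \eqref{eq:old} wherever the latter is used.

Some limitations remain. For $\beta\gg n\delta$ and moderate $c$, the numerical
gain over \eqref{eq:old} is small, and the benefit is mainly the shorter
argument. We do not know whether the last term of \eqref{eq:main} can always be
removed. Finally, we have not revisited the separate results of
\citet{lampert2026} on R\'enyi DP, the Gaussian mechanism and DP-SGD.

\appendix
\section{Proofs}\label{app:proofs}
We prove Theorem~\ref{thm:tent} first, since Theorem~\ref{thm:main} depends on
it. The upper bounds in Theorem~\ref{thm:main} then take three steps.
\begin{enumerate}
  \item Attach a weight $G\in[0,1]$ to each outcome $(S,Y)$. Privacy gives
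    $\E G\ge1-n\delta$.
  \item Bound a joint moment of $G$ and the likelihood ratio $W$, one data point
    at a time, by Theorem~\ref{thm:tent}.
  \item Pass from $P$ to $Q$ by H\"older's inequality, as is customary for
    R\'enyi divergences \citep{mironov2017,esposito2019}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:tent}}
The exchanged version is \eqref{eq:tent} for the pair $(-Z',-Z)$, so we only
need to prove \eqref{eq:tent}.

\paragraph{Rounding to a grid.}
Let $U$ be uniform on $[0,1)$, independent of $(Z,Z')$, and put
$[z]:=\epsilon\lfloor z/\epsilon+U\rfloor$. For fixed $z,z'$, the difference
$[z]-[z']$ is a multiple of $\epsilon$ at distance less than $\epsilon$ from its
mean, $z-z'$. Since $\tau$ is affine between consecutive multiples of
$\epsilon$,
\begin{equation*}
  \tau(z-z')=\E_U\,\tau([z]-[z']).
\end{equation*}
Insert this into the left side of \eqref{eq:tent}. By Jensen's inequality for
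the exponential and for the power $r/q\ge1$, moving $\E_U$ to the outside can
only increase that side. We may therefore assume that $Z/\epsilon$ is an integer.

\paragraph{Reduction to a coin flip.}
Let $B,B'\in\{0,1\}$ be the parities of $Z/\epsilon$ and $Z'/\epsilon$. We have
$\tau(k\epsilon)\le0$ for even $k$ and $\tau(k\epsilon)\le\epsilon\sign(k)$ for
odd $k$. Hence
\begin{equation*}
  \tau(Z-Z')\le K:=\epsilon\sign(Z-Z')\,\one\{B\ne B'\}.
\end{equation*}
If $B$ is almost surely constant, then $K=0$ and we are done. Otherwise,
generate $Z$ as $Z_B$, where $Z_b$ has the law of $Z$ given parity $b$ and
$B,Z_0,Z_1,Z'$ are independent. Put $\xi:=\epsilon\sign(Z_1-Z_0)$.

Given $Z$, the variable $K$ has the same law as $\xi(B-B')$. Indeed, $Z$
determines $B$, and both variables vanish on $\{B'=B\}$. On $\{B'\ne B\}$, the
variables $Z'$ and $Z_{1-B}$ have the same conditional law, and
$\epsilon\sign(Z-Z_{1-B})=\xi(B-B')$. Consequently,
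\begin{equation*}
  \E_{Z'}\,e^{q\tau(Z-Z')}\le\E\bigl[e^{qK}\bigm|Z\bigr]
  =\E\bigl[e^{q\xi B}\,\E_{B'}e^{-q\xi B'}\bigm|Z\bigr].
\end{equation*}
Raise this to the power $r/q$, apply Jensen's inequality and take expectations.
As $\xi=\pm\epsilon$ is independent of $B$, the left side of \eqref{eq:tent} is
at most
\begin{equation*}
  \E_\xi\Bigl[\E_Be^{r\xi B}\cdot\bigl(\E_{B'}e^{-q\xi B'}\bigr)^{r/q}\Bigr]
  \le\E_\xi\Bigl[e^{r\xi m+r^2\epsilon^2/8}\cdot e^{-r\xi m+rq\epsilon^2/8}\Bigr]
  =e^{r(q+r)\epsilon^2/8},
\end{equation*}
where $m=\E B$ and we used \eqref{eq:coin} twice. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We begin by translating Theorem~\ref{thm:tent} into a statement about densities.

\begin{lemma}\label{lem:step}
Let $\epsilon>0$ and let $X$ have density $w$ with respect to $\mu$. For
$w(x)>0$, put
\begin{equation}\label{eq:weight}
  \alpha(x,x'):=\min\Bigl\{1,\frac{e^\epsilon w(x')}{w(x)}\Bigr\},
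  \qquad g(x):=\int\alpha(x,x')\,\mu(dx').
\end{equation}
Then, for every $\lambda>0$,
\begin{equation*}
  \E\bigl[w(X)^\lambda g(X)^{1+2\lambda}\bigr]
  \le M_\lambda:=e^{\lambda(1+\lambda)\epsilon^2/8}.
\end{equation*}
\end{lemma}

The function $\alpha$ is the Metropolis--Hastings acceptance probability
\citep{hastings1970} for target density $w$ and proposal $\mu$, relaxed by the
factor $e^\epsilon$.

\begin{proof}
Let $X'$ be an independent copy of $X$, and set $Z=\log w(X)$ and
$Z'=\log w(X')$. Then
\begin{equation*}
  e^{\tau(Z-Z')}=\frac{w(X)}{w(X')}\,\alpha(X,X')^2 .
\end{equation*}
In both cases below, the factor $1/w(X')$ turns $\E_{X'}$ into an integral over
$\mu$. The set $\{x':w(x')=0\}$ contributes nothing to that integral, because
$\alpha$ vanishes there.

If $\lambda\ge1$, Theorem~\ref{thm:tent} with $(q,r)=(1,\lambda)$ gives
\begin{equation*}
  M_\lambda\ge\E\Bigl[w(X)^\lambda
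  \Bigl(\int\alpha(X,x')^2\,\mu(dx')\Bigr)^{\lambda}\Bigr].
\end{equation*}
The claim follows since
$(\int\alpha^2d\mu)^\lambda\ge g^{2\lambda}\ge g^{1+2\lambda}$, by Jensen's
inequality and $g\le1$.

If $\lambda<1$, the exchanged version with $(q,r)=(\lambda,1)$, raised to the
power $\lambda$ and followed by Jensen's inequality, gives
\begin{equation*}
  M_\lambda\ge\Bigl(\int\bigl(\E\bigl[w(X)^\lambda\alpha(X,x')^{2\lambda}\bigr]
  \bigr)^{1/\lambda}\mu(dx')\Bigr)^{\lambda}
  \ge\E\Bigl[w(X)^\lambda\int\alpha(X,x')^{2\lambda}\,\mu(dx')\Bigr].
\end{equation*}
The claim follows since
$\int\alpha^{2\lambda}d\mu\ge\int\alpha^{1+2\lambda}d\mu\ge g^{1+2\lambda}$, by
$\alpha\le1$ and Jensen's inequality.
\end{proof}

\paragraph{Setup and notation.}
For statement~1) we may assume that $\Y$ is finite. To see this, let $\kappa$ be
the claimed bound. The events with $P(E)\le e^\kappa Q(E)+\beta$ form a monotone
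class, so it is enough to treat finite unions of measurable rectangles in
$\X^n\times\Y$. Such an event depends on $Y$ only through its cell in a finite
partition of $\Y$, and the algorithm that reports this cell is again
$(\epsilon,\delta)$-DP.

For $0\le i\le n$, let
$p_i(y\mid x_{\le i}):=\int\Prob\{\A(x_{\le i},z)=y\}\,\mu^{n-i}(dz)$ be the law
of the output given the first $i$ data points. From here on, expectations are
taken under $P$, where all $p_i(Y\mid X_{\le i})$ are almost surely positive. By
Bayes' rule, the $\mu$-density of $X_i$ given $\F_{i-1}:=\sigma(Y,X_{<i})$ is
\begin{equation*}
  w_i(x):=\frac{p_i(Y\mid X_{<i},x)}{p_{i-1}(Y\mid X_{<i})}.
\end{equation*}
Define $g_i$ from $w_i$ by \eqref{eq:weight}, which also makes sense for
$\epsilon=0$, and set
\begin{equation*}
  W:=\prod_{i=1}^nw_i(X_i)=\frac{p_n(Y\mid S)}{p_0(Y)},
  \qquad G:=\prod_{i=1}^ng_i(X_i).
\end{equation*}
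Since $W$ is the density of $P$ with respect to $Q$, every event $E$ satisfies
\begin{equation}\label{eq:change}
  \E[\one_E/W]\le Q(E).
\end{equation}

\paragraph{The weights cost at most $n\delta$.}
Fix $x_{<i}$ and write $k_x:=p_i(\,\cdot\mid x_{<i},x)$. Averaging \eqref{eq:dp}
over the last $n-i$ entries gives $k_x(O)\le e^\epsilon k_{x'}(O)+\delta$ for all
$x,x'$ and $O$. The choice $O=\{y:k_x(y)>e^\epsilon k_{x'}(y)\}$ yields
\begin{equation*}
  \sum_y\min\{k_x(y),e^\epsilon k_{x'}(y)\}
  =1-k_x(O)+e^\epsilon k_{x'}(O)\ge1-\delta .
\end{equation*}
The average of the left side over independent $x,x'\sim\mu$ equals
$\E[g_i(X_i)\mid X_{<i}=x_{<i}]$. Hence $\E[1-g_i(X_i)]\le\delta$. All $g_i$ take
values in $[0,1]$, so $0\le1-G\le\sum_i(1-g_i(X_i))$, and every event $E$
satisfies
\begin{equation}\label{eq:mass}
  P(E)-n\delta\le\E[G\one_E].
\end{equation}

\paragraph{The bound $n\epsilon$.}
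By definition, $w_i(x)g_i(x)\le e^\epsilon\int w_i\,d\mu=e^\epsilon$, so
$G\le e^{n\epsilon}/W$. Now \eqref{eq:mass} and \eqref{eq:change} give
$P(E)\le e^{n\epsilon}Q(E)+n\delta$, which is the first bound in
\eqref{eq:main}. This settles statement~1) if $\epsilon=0$ or $\beta_0=0$.

\paragraph{The quadratic bound.}
Let $\epsilon,\beta_0,\lambda>0$. The factor
$w_i(X_i)^\lambda g_i(X_i)^{1+2\lambda}$ is $\F_i$-measurable, and by
Lemma~\ref{lem:step} its conditional mean given $\F_{i-1}$ is at most
$M_\lambda$. The tower property therefore gives
$\E[W^\lambda G^{1+2\lambda}]\le M_\lambda^n$.

Let $P(E)>\beta$ and put $t:=P(E)-n\delta>\beta_0$. Apply \eqref{eq:mass}, then
H\"older's inequality with weights $\frac1{1+2\lambda}$,
$\frac\lambda{1+2\lambda}$, $\frac\lambda{1+2\lambda}$, and then
\eqref{eq:change}:
\begin{equation*}
  t^{1+2\lambda}\le\E[G\one_E]^{1+2\lambda}
  \le\E[W^\lambda G^{1+2\lambda}]\;\E[\one_E/W]^\lambda\;\E[\one_E]^\lambda
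  \le M_\lambda^n\,Q(E)^\lambda\,(t+n\delta)^\lambda .
\end{equation*}
In particular $Q(E)>0$. Since $P(E)-\beta=t-\beta_0$, rearranging yields
\begin{equation*}
  \frac{P(E)-\beta}{Q(E)}
  \le M_\lambda^{n/\lambda}\,t^{-1/\lambda}
  \Bigl(1-\frac{\beta_0}t\Bigr)\Bigl(1+\frac{n\delta}t\Bigr).
\end{equation*}
The product of the two brackets is at most
$(1-\frac{\beta_0}t)+\frac{\beta_0}t\cdot\frac{n\delta}{\beta_0}$, which is a
convex combination of $1$ and $n\delta/\beta_0$. Using $t>\beta_0$ and
\eqref{eq:def}, we obtain for every $\lambda>0$
\begin{equation*}
  I^\beta_\infty(\A(S),S)\le\frac{n(1+\lambda)\epsilon^2}8
  +\frac{\log(1/\beta_0)}\lambda
  +\log\max\Bigl\{1,\frac{n\delta}{\beta_0}\Bigr\}.
\end{equation*}
The choice $\lambda=\sqrt{8\log(1/\beta_0)/(n\epsilon^2)}$ completes the proof of
statement~1).

\paragraph{The case $\beta<n\delta$.}
We use a minor variant of the example of \citet{lampert2026}. Let $\mu$ be
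uniform on $\{1,\dots,N\}$ and put $\eta:=\min\{1,n\delta\}>\beta$. With
probability $\eta$, the algorithm outputs a uniformly chosen entry of its input.
Otherwise it outputs $0$. Two runs with the same random choices, on inputs that
differ in one entry, disagree with probability at most $\eta/n\le\delta$. So the
algorithm is $(\epsilon,\delta)$-DP for every $\epsilon\ge0$. The event
$E=\{(s,y):y\text{ is an entry of }s\}$ has $P(E)=\eta$ and $Q(E)\le n/N$. Hence
\begin{equation*}
  I^\beta_\infty(\A(S),S)\ge\log\frac{(\eta-\beta)N}{n},
\end{equation*}
which is unbounded as $N\to\infty$. This proves statement~2). \qed

\end{document}
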